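# The Exact Sample Complexity of Subspace Clustering with Missing Data

Claude

*Autonomous unpublished manuscript*

## Abstract

A generic $r$-dimensional subspace of $\mathbb R^d$ cannot be learned from incomplete vectors until two counts are met. The vectors must impose $r(d-r)$ constraints, and each coordinate must be seen $r$ times. How much more is needed when the vectors are mixed, without labels, with vectors from other subspaces? We show that with high probability not one more vector is needed. This holds for bounded and growing $r$, under mild conditions on the sampling rate. The number of subspaces and their dimensions may be unknown, and the dimensions may differ. Each subspace is identified as soon as its own vectors meet the two counts, however many outliers or undersampled subspaces are present.

**Index Terms:** subspace clustering, matrix completion, hitting times

## 1. Introduction

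Consider a $d\times N$ matrix whose columns come from $K$ unknown subspaces, and whose entries are each observed with probability $p$. We ask for the first $N$ at which the observations determine the subspaces.

Eriksson, Balzano and Nowak [1] gave a guarantee with $N$ super-polynomial in $d$. For generic subspaces of dimension $r$, Pimentel, Nowak and Balzano [2] reduced this to about $Kd^{r+1}$ when $pd\gtrsim r\log^2d$, and conjectured that $O(Kd)$ columns suffice. The closest work to ours is by Pimentel-Alarcón and Nowak [3], building on [4]. They showed that $O(rd)$ columns per subspace suffice, with order $\max\{r,\log d\}$ entries each. This is the order needed when columns have $r+1$ entries, but it does not decrease as more entries are seen. For a single incoherent matrix, the optimal order of sampling was recently obtained in [5].

This paper finds the required number of columns exactly. The result resembles the hitting-time theorem for rigidity of random graphs in fixed dimension [6], but here the rank may grow and the labels are hidden. For large $r$ the answer is asymptotic to $r(d-r)/(pd-r)$ columns per subspace. At $pd=2r$, for example, about $d-r$ columns replace the order $rd$ of [3].

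We also drop the requirements that $K$ and $r$ be known and that every subspace be well sampled. The results concern identifiability, and we do not give an efficient algorithm.

## 2. Key Assumptions and Main Results

Columns arrive in sequence, and $\mathbf X_\Omega$ denotes the observed part of the first $N$. A subspace *fits* a column if it contains a completion of that column.

**A1.** For $k\le K$, the subspace $S_k$ is spanned by $U_k\in\mathbb R^{d\times r_k}$, with $1\le r_k\le d$. Column $i$ is $U_{z_i}\theta_i$. For each $N$, the tuple $(U_1,\dots,U_K,\theta_1,\dots,\theta_N)$ has a joint density.

**A2.** The labels $z_i$ form any fixed sequence in which every $k$ occurs infinitely often. The columns labelled $k$ form *cluster* $k$.

**A3.** Entries are observed with probability $p$, independently of each other and of the data. Column $i$ is observed on the set $\omega_i$.

A1 is our precise form of the genericity assumed in [2]. The independent labels of [2] are covered by conditioning. A cluster with $r_k=d$ consists of outliers.

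Since $K$ and the $r_k$ are unknown, we identify subspaces by parsimony. For a set $J$ of columns, let $\mathcal V_u(J)$ be the Zariski closure of the set of observed parts of complex $d\times|J|$ matrices of rank at most $u$.

**Definition 1.** An *explanation* of $\mathbf X_\Omega$ divides the columns into any number of classes $J_l$, possibly empty, and gives for each a subspace $T_l$ that fits its columns. Its *variety* is $\prod_l\mathcal V_{\dim T_l}(J_l)$, and its *complexity* is the dimension of this variety. A subspace is *identified* if it occurs in every explanation of least complexity.

When all $r_k=r$, we say as in [2] that $\mathcal S=\{S_k\}$ is *uniquely determined* if no other collection of at most $K$ subspaces of dimension $r$ fits all the columns.

The two counts for cluster $k$, taken over the first $N$ columns, are:

**C1.** $\sum_{i:z_i=k}(|\omega_i|-r_k)_+\ge r_k(d-r_k)$.

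**C2.** Every row is observed in at least $r_k$ columns of cluster $k$.

**Theorem 1.** *For each $\gamma\in(0,\frac12]$ there is a constant $C$ with the following property. Assume A1–A3. Let $\epsilon\in(0,1)$, let $\mathcal K\subseteq\{1,\dots,K\}$ be nonempty, and put $\Lambda=\log(|\mathcal K|d/\epsilon)$. Suppose that every $r\in\{r_k:k\in\mathcal K\}$ satisfies*
$$(1+\gamma)r\le pd\le(1-\gamma)d,\qquad pd\ge C\Lambda^2\min\{r,\Lambda^7\}.\tag{1}$$
*Let $\tau$ be the first $N$ at which C1 and C2 hold for all $k\in\mathcal K$.*

*(a) Almost surely no subspace outside $\mathcal S$ is ever identified, and for each $N<\tau$ some $S_k$ with $k\in\mathcal K$ is not identified.*

*(b) With probability at least $1-\epsilon-C(pd)^{-1/6}$, all $S_k$ with $k\in\mathcal K$ are identified for every $N\ge\tau$.*

*(c) With probability at least $1-\epsilon$, each $S_k$ with $k\in\mathcal K$ is identified once its cluster has one column more than it needs for C1 and C2.*

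*If all $r_k=r$ and $\mathcal K=\{1,\dots,K\}$, then almost surely $\mathcal S$ is not uniquely determined before $\tau$. It is uniquely determined from $\tau$ on with the probability in (b), and once every cluster has its extra column with the probability in (c).*

For $|\mathcal K|=1$, the theorem places no condition on the number, dimensions or sizes of the other clusters. When $K/\epsilon$ is polynomial in $d$, the lower bound on $p$ is, up to a constant, no stronger than that of [2]. It is weaker for large $r$.

**Corollary 1.** *Let all $r_k=r$, and let (1) hold with $\mathcal K=\{1,\dots,K\}$. Let the labels be i.i.d., with smallest probability $\rho_*>0$. With probability at least $1-2\epsilon$, the first $N$ at which $\mathcal S$ is uniquely determined is $O((r+\Lambda)/(p\rho_*))$. If $r\ge\Lambda$, it equals*
$$\Big(1+O\big(\sqrt{\Lambda/r}\big)\Big)\frac{r(d-r)}{\rho_*(pd-r)}.$$

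For equal weights this is $O(Kd)$, so the conjectured bound of [2] holds throughout (1).

## 3. Proofs of Main Results

We work over $\mathbb C$, with orthogonality defined by the standard bilinear form. "Generic" means outside a proper algebraic subset. By A1, the parameters almost surely avoid the countably many such subsets that arise. A set of $n$ columns from a cluster of dimension $r<d$ is written $UV^T$, with $U\in\mathbb C^{d\times r}$ and $V\in\mathbb C^{n\times r}$. Rows are indexed by $v$.

**Definition 2 (Locked set).** A *stress* of $(U,V)$ is a $d\times n$ matrix $\Sigma$, supported on the observed positions, with $\Sigma^TU=0$ and $\Sigma V=0$. The set of columns is *locked* if $n>r$, every row has at least $r$ observed entries in it, and for generic $(U,V)$ the rows of all stresses together span $V^\perp=\ker V^T$.

The stresses form the annihilator of the image of the differential of $(U,V)\mapsto(UV^T)_\Omega$.

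### 3.1. Intuition

A locked set cannot be split or fitted differently by an explanation of least complexity (Lemma 3). We must therefore show that a cluster contains a locked set as soon as the counts allow. Once the constraints outnumber the parameters, a stress exists. If it has deficient rank, some subspace of $V^\perp$ meets the constraints of the rows unusually often (Lemma 5). Random sampling excludes all such subspaces at once (Lemma 9).

Stress criteria for uniqueness come from rigidity theory [7, 8] and were adapted to matrix completion in [9, 10]. Recovering hidden labels by comparing varieties is an idea of [11, 12]. The specialization in Lemma 4 is in the spirit of rigid partitions [13].

### 3.2. From Matrix Completion to Clustering

**Lemma 1.** *Almost surely, the true explanation has least complexity, and every explanation of least complexity has the same variety.*

*Proof.* Only finitely many varieties of explanations exist, and all are irreducible. The data are a generic point of the true one. So they lie in another only if it contains the true one. ∎

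**Lemma 2.** *If $r_k<d$ and C1 or C2 fails for cluster $k$, then almost surely infinitely many $r_k$-dimensional subspaces fit that cluster.*

*Proof.* Write $r=r_k$. If a row is observed fewer than $r$ times, perturb that row of $U_k$ orthogonally to the corresponding $\theta_i$. The subspace changes, because the other rows have rank $r$.

If C1 fails, consider the columns with more than $r$ entries. The map from the subspace and their coefficients to their observed entries has a domain of larger dimension than its target. Its rank is constant near a generic real point, so the fiber there has positive dimension. The subspace varies along the fiber, since it determines the coefficients. The remaining columns fit every nearby subspace. ∎

**Lemma 3.** *Almost surely, if cluster $k$ contains a locked set, then $S_k$ is identified. If all $r_k=r$ and every cluster contains a locked set, then $\mathcal S$ is uniquely determined.*

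*Proof.* Let $J$ be the locked set, $r=r_k$, and $y=(UV^T)_\Omega$ its data. By generic smoothness, the stresses form the annihilator of the tangent space of $\mathcal V_r(J)$ at $y$.

Suppose $(U',V')$ gives the same $y$. The differential at $(U',V')$ maps into that tangent space, so $\Sigma V'=0$ for every stress $\Sigma$ of $(U,V)$. Hence $V'=VG$ for some $r\times r$ matrix $G$. Each row has at least $r$ observed entries, so $U'G^T=U$. Thus $S_k$ is the only subspace of dimension at most $r$ that fits $J$. The generic fiber is a $GL_r$-orbit, so
$$\dim\mathcal V_r(J)=r(d-r+|J|).\tag{2}$$

Now take an explanation of least complexity. Apply Lemma 1 and project to the columns in $J$:
$$\mathcal V_r(J)=\prod_l\mathcal V_{\dim T_l}(J\cap J_l).$$
The tangent space of a product splits. So zeroing the columns outside $J_l$ takes stresses to stresses, and hence takes $V^\perp$ into itself.

Suppose $J_l$ contains some but not all of $J$. Choose $r+1$ columns of $J$ that meet both parts, and a vector of $V^\perp$ with exactly this support. Zeroing gives a nonzero vector of $V^\perp$ with at most $r$ nonzero entries, which is impossible. So $J\subseteq J_l$ for some $l$.

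If $\dim T_l>r$, then $\mathcal V_r(J)+\mathcal V_1(J)\subseteq\mathcal V_r(J)$. By iteration, $\mathcal V_r(J)$ is the whole space, although a nonzero stress exists. Hence $\dim T_l\le r$, and $T_l=S_k$.

For the last claim, keep only one locked set from each cluster. By (2), an explanation of these columns by at most $K$ subspaces of dimension $r$ has complexity at most the true one. It therefore contains every $S_k$. ∎

We will assemble locked sets from pieces. Let $J$ be a set of $n>u$ columns, and let $V\in\mathbb C^{n\times u}$ have all $u\times u$ minors nonzero. Put $E=V^\perp$ and $q=n-u$. The vectors of $E$ supported on a set $\alpha$ form a space of dimension $(|\alpha|-u)_+$.

For each row, choose a set $\alpha_v\subseteq J$ of $u+m_v$ observed positions, with $m_v\ge0$. Let $A_v$ be the $m_v$-dimensional space of vectors of $E$ supported on $\alpha_v$. For $U\in\mathbb C^{d\times r}$ with rows $U_v$, define
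$$\Phi_U:\bigoplus_vA_v\to\mathbb C^r\otimes E,\qquad(\sigma_v)\mapsto\sum_vU_v\otimes\sigma_v.$$
Call $(J,u)$ *good* if, for some choice of $V$, $(\alpha_v)$ and $U$, the map $\Phi_U$ is onto and the components $\sigma_v$ of its kernel elements span $E$.

**Lemma 4.** *If $J_1,\dots,J_b$ are disjoint, each $(J_j,u_j)$ is good, and $\sum_ju_j=r$, then $\bigcup_jJ_j$ is locked.*

*Proof.* Where a family of linear maps has maximal rank, its kernels form a vector bundle, and the dimension spanned by their components is lower semicontinuous. So one generic $U$ serves all $j$.

Let $V$ be block diagonal, with the chosen matrices as blocks. Keep only the chosen positions $\Omega'$, and let $n=\sum_j|J_j|$. The stress space is the direct sum of the $b$ kernels. Its rows span $V^\perp$, and its dimension is $|\Omega'|-r(d+n-r)$. This is the least possible dimension, because the differential has rank at most $r(d+n-r)$. By semicontinuity, the rows span a space of dimension $n-r$ for generic $(U,V)$ too. ∎

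For a subspace $W\subseteq E$, write
$$w=\dim W,\quad t=q-w,\quad h_v=\dim(A_v\cap W),\quad g_v=m_v-h_v,$$
and put $H(W)=\sum_vh_v$ and $G(W)=\sum_vg_v$. Suppose that, for an integer $m$,
$$m_v\le m\ \text{ for all }v,\qquad\sum_vm_v=rq+1.\tag{3}$$
Call $W$ *bad* if $0<w<q$ and $H(W)>\varphi(w):=rw-2m\min(w,t)$. This inequality is equivalent to $G(W)\le rt+2m\min(w,t)$.

**Lemma 5.** *If (3) holds, $r\ge3m$, and no subspace is bad, then $(J,u)$ is good.*

*Proof.* Let $s\ge1$ be the generic dimension of $\ker\Phi_U$. The pairs $(U,\sigma)$ with $\Phi_U$ of maximal rank and $\sigma\in\ker\Phi_U$ form an irreducible variety of dimension $dr+s$. Let $\mathcal Y$ be the closure of its projection to $\bigoplus_vA_v$.

Let $w_*$ be the dimension spanned by the $\sigma_v$ at a generic point of $\mathcal Y$, and let $t_*=q-w_*$. For such $\sigma$, the equation $\Phi_U\sigma=0$ confines $U$ to a space of dimension $r(d-w_*)$. Therefore
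$$\dim\mathcal Y\ge s+rw_*,\qquad\operatorname{codim}\mathcal Y\le rt_*.\tag{4}$$

The matroid of the vectors $\sigma_v$ is constant on a dense open subset of $\mathcal Y$. Put $\kappa=\lfloor r/m\rfloor\ge3$. Choose a set $F$ of rows maximizing $|F|-\kappa\operatorname{rk}F$, and let $W=\operatorname{span}\{\sigma_v:v\in F\}$. Maximality gives
$$d-|F|\le\kappa(t-t_*),\qquad|F\setminus F'|\ge\kappa(\operatorname{rk}F-\operatorname{rk}F')\ \text{ for all }F'\subseteq F.$$
By Edmonds' theorem [14], the second condition holds exactly when $F$ contains $\kappa$ disjoint bases of $F$.

Shrink the open set so that the numbers $g_v$ for $W$ are constant on it. Among the $\kappa$ bases, let $Q$ minimize $\sum_{v\in Q}g_v$. Fixing $\sigma_v$ for $v\in Q$ fixes $W$, and confines each $\sigma_v$ with $v\in F\setminus Q$ to $A_v\cap W$. Hence
$$\sum_{v\in F\setminus Q}g_v\le\operatorname{codim}\mathcal Y\le rt_*.$$
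By the choice of $Q$,
$$\sum_{v\in Q}g_v\le\min\Big\{mw,\frac{rt_*}{\kappa-1}\Big\}\le2m\min(w,t).$$
The rows outside $F$ contribute at most $m\kappa(t-t_*)\le r(t-t_*)$. In total, $G(W)\le rt+2m\min(w,t)$.

Now $W\ne0$, because $G(0)=rq+1$. Since $W$ is not bad, $W=E$. So $w_*=q$, and (4) forces $s=1$. Thus $\Phi_U$ is onto for generic $U$, and its kernel has components spanning $E$. ∎

### 3.3. Probability of a Good Pair

Fix $V$ and the $m_v$. Let the $\alpha_v$ be independent uniform subsets of $\{1,\dots,n\}$ of sizes $u+m_v$.

We reveal them row by row, asking of each position in turn whether it belongs to $\alpha_v$. Under any adaptive order of questions, the answer strings are independent and uniformly arranged. Given $w$, let $Y_v$ count the yes answers among the first $u+w$, and let $Y'_v$ count those among the last $t$.

Let $M$ be a matrix whose columns span $W$. The *$M$-rule* orders the questions for a row as follows. Let $I$ be the set of positions answered no so far. Ask about the first unasked $i$ for which the rows $I\cup\{i\}$ of $M$ are independent. If there is none, ask about the first unasked position.

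**Lemma 6.** *Under the $M$-rule, $h_v\le(Y_v-u)_+$ and $g_v\ge\min(m_v,Y'_v)$. For fixed $W$, $\mathsf Eg_v\ge m_vt/q$.*

*Proof.* Stop when no suitable $i$ first remains. The vectors of $W$ that vanish on $I$ are then supported on the positions answered yes. They form $A_v\cap W$, so $h_v=w-|I|$.

If $h_v>0$, this space has support of size at least $u+h_v$. So at least $u+w$ questions have been asked, and only $w-h_v$ were answered no. Thus $Y_v\ge u+h_v$. The bound on $g_v$ follows from $Y_v+Y'_v=u+m_v$.

The last $q$ answers include at least $m_v$ yes answers. Mark $m_v$ of these at random. The number of marks among the last $t$ has mean $m_vt/q$ and is at most $\min(m_v,Y'_v)$. ∎

Fix $\beta\in(0,\frac12]$, put $\delta=\beta^2/2$, and assume that
$$u+m_v\le\min\{u/\beta,\ (1-\beta)n\}\quad\text{for all }v.\tag{5}$$

**Lemma 7.** *Let $m_v\ge1$, and let $u$ be large in terms of $\beta$.*

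*(i) If $w\le\delta q$, then $\mathsf Ee^{\delta(Y_v-u)_+}\le1+\delta w/(4q)$.*

*(ii) If $w>\delta q$, then $\mathsf Ee^{-\delta\min(m_v,Y'_v)}\le\exp\big(-\delta(1+\tfrac34\delta)m_vt/q\big)$.*

*Proof.* Write $\ell=u+m_v$. The mean of a convex function does not decrease when a hypergeometric variable is replaced by the corresponding binomial [15], and then by a Poisson variable of the same mean.

(i) By (5), $\mathsf EY_v=(u+w)\ell/n\le(1-\beta/2)u$. If $Y_v>u$, then one of the answers $u+1,\dots,u+w$ is yes. Given that a specified one is yes, $Y_v-1$ is hypergeometric with mean at most $\mathsf EY_v$. Also $(e^\delta-1)(1-\beta/2)\le\delta(1-\beta/4)$. Hence
$$\mathsf Ee^{\delta(Y_v-u)_+}\le1+\frac{w\ell}{n}e^{\delta-\delta\beta u/4}\le1+\frac{\delta w}{4q}.$$

(ii) Let $f(j)=e^{-\delta\min(m_v,j)}$, which is convex, and let $\psi(\mu)=-\log\mathsf Ef(\mathrm{Poisson}(\mu))$. Then $\psi(0)=0$ and
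$$\psi'(\mu)=(1-e^{-\delta})\frac{\sum_{j<m_v}f(j)\mu^j/j!}{\sum_{j\ge0}f(j)\mu^j/j!}.$$
This decreases in $\mu$, so $\psi$ is concave.

Put $\mu_0=(1-\delta)\ell q/n$. By (5), $\mu_0\ge m_v+\beta u/2$, and so $(1-e^{-\delta})\mu_0\ge\delta m_v+\delta\beta u/4$. Since $f(j)\le e^{-\delta m_v}+e^{-\delta j}$,
$$\psi(\mu_0)\ge\delta m_v-e^{-\delta\beta u/4}\ge(1-\delta/4)\delta m_v.$$
Finally, $\mathsf EY'_v=\mu_0t/((1-\delta)q)\le\mu_0$. Concavity gives $\psi(\mathsf EY'_v)\ge\delta(1+\frac34\delta)m_vt/q$. ∎

A bad subspace depends on the sample, so we need a union bound over a continuous family. The next lemma combines the counting of zero patterns by degrees [16] with the device of guessing mistake times from online learning [17].

**Lemma 8.** *Let $M(a)$ have entries affine in $a\in\mathbb C^k$. Let $\mathcal E$ be a set of outcomes for the answer strings of some set of rows, with probability $P$ for uniformly arranged strings. The probability that some $M(a)$-rule produces an outcome in $\mathcal E$ is at most $(n(dn^2+1))^kP$.*

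*Proof.* A rule makes at most $dn^2$ independence tests. We define one randomized rule. It draws $k$ numbers uniformly from $\{0,\dots,dn^2\}$ and keeps an irreducible variety $X$, initially $\mathbb C^k$.

Before test $j$, it makes one *correction* for each drawn number equal to $j$. A correction takes the first full-row minor $f$ of the tested rows that is not identically zero on $X$. It replaces $X$ by a component of $X\cap\{f=0\}$, chosen with probability proportional to degree. If this is impossible, it does nothing. The test is then decided as at a generic point of $X$. This rule is adaptive, so it produces an outcome in $\mathcal E$ with probability $P$.

Now fix the sets $\alpha_v$ and a point $a$. Suppose $a\in X$, and a test would be decided differently at $a$. Then the rows are dependent at $a$ but generically independent on $X$. So $f(a)=0$, and some correction keeps $a$ in $X$ and lowers $\dim X$. Thus some sequence of at most $k$ corrections reproduces the $M(a)$-rule.

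The times of that sequence are drawn with probability at least $(dn^2+1)^{-k}$. By Bézout's inequality, the components of $X\cap\{f=0\}$ have total degree at most $n\deg X$. So a given component $X'$ is chosen with probability at least $\deg X'/(n\deg X)$. These ratios telescope to at least $n^{-k}$. Averaging over the $\alpha_v$ proves the lemma. ∎

**Lemma 9.** *There are $c_0,C_0>0$, depending only on $\beta$, such that the following holds. Assume (3), (5), $u\ge C_0$ and $C_0m\log^2d\le r<d$. Then $(J,u)$ is good with probability at least $1-e^{-c_0r}$.*

*Proof.* By Lemma 5, it suffices to exclude bad subspaces. Note that $q\le d$ and $n\le d/\beta$.

*Step 1: a few rows generate a bad subspace.* We argue as in matroid sampling [18]. Let $W$ be a minimal bad subspace. For $W'\subsetneq W$ of dimension $w'$,
$$\sum_v\dim\frac{(A_v\cap W)+W'}{W'}=H(W)-H(W')>\varphi(w)-\varphi(w')\ge\frac r2(w-w').$$
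So adding $A_v\cap W$ to $W'$, for a uniform $v$, shrinks the expected codimension in $W$ by a factor of at most $1-r/(2d)$.

Let $R$ consist of $\lceil6(d/r)\log d\rceil$ uniform draws, independent of the $\alpha_v$. Each row lies in $R$ with probability at most $\pi:=7(\log d)/r$. By Markov's inequality, with probability at least $1/2$ over $R$,
$$\sum_{v\in R}(A_v\cap W)=W,\quad\sum_{v\in R}h_v\le10\pi H(W),\quad\sum_{v\in R}g_v\le10\pi G(W),\tag{6}$$
and also $\sum_{v\in R}m_v\le10\pi(rq+1)$.

Fix any $R$ with the last property, and reveal its rows. At the cost of a factor 2, it is enough to bound the probability that some bad $W$ satisfies (6).

*Step 2: such subspaces have few parameters.* Fix a basis of each $A_v$ with $v\in R$. A subspace of $A_v$ of dimension $h$ is the graph of a linear map on $h$ *pivot* basis vectors, and has $h(m_v-h)$ affine parameters. Consider sums of such subspaces over $v\in R$, with at most $j$ pivots in total or at most $j$ non-pivots in total. They are covered by $d^{O(j)}$ families $M(a)$, each with at most $mj$ parameters.

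If $w\le\delta q$, we may take $j=w$, by selecting a basis of $W$ from the spaces $A_v\cap W$. If $w>\delta q$, we use these spaces themselves. Then (6) and $G(W)\le2rt$ allow $j=O(t\log d)$.

*Step 3: the other rows are unlikely to agree.* Reveal them by the rule for $W$. If $w\le\delta q$, then Lemma 6 and (6) give
$$\sum_{v\notin R}(Y_v-u)_+\ge\tfrac23rw.$$
At most $2rq$ rows have $m_v\ge1$. By Lemma 7(i), this event has probability at most $e^{-\delta rw/6}$ for uniform strings.

If $w>\delta q$, then
$$\sum_{v\notin R}\min(m_v,Y'_v)\le G(W)\le(1+\delta/2)rt.$$
Since $\sum_{v\notin R}m_v\ge(1-10\pi)rq$, Lemma 7(ii) bounds the probability of this event by $e^{-\delta^2rt/8}$.

By Lemma 8, a bad subspace exists with probability at most
$$2\sum_{w\ge1}d^{O(mw)}e^{-\delta rw/6}+2\sum_{t\ge1}d^{O(mt\log d)}e^{-\delta^2rt/8}.$$
This is at most $e^{-c_0r}$ when $C_0$ is large. ∎

### 3.4. Proof of Main Result

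Take $\beta=\gamma/4$. After $c_0$ and $C_0$, we choose a large constant $C_1$, and then $C$. Positive constants $c$ and implied constants never depend on $C$. We write $x\ll y$ if $x/y$ becomes arbitrarily small as $C$ grows. Note that $d\ge pd\gg\Lambda^2$. An event is *negligible* if its probability is at most $e^{-10\Lambda}$.

Fix a cluster in $\mathcal K$, of dimension $r$, and number its columns $1,2,\dots$. Call $|\omega_i|-r$ the *excess* of column $i$. By Chernoff's bound, there is $\Delta=O(\sqrt{pd\Lambda})$ such that, outside a negligible event,
$$\big||\omega_i|-pd\big|\le\Delta/2,\qquad\gamma pd/4\le|\omega_i|-r\le2pd\qquad(i\le d^2).\tag{7}$$
Let $D_v$ count the observed entries of row $v$ in the first $n$ columns, and put
$$Z_n=\sum_{i\le n}(|\omega_i|-r)-r(d-r)=\sum_v(D_v-r)-r(n-r).$$
Under (7), and for $n\le d^2$, the sequence $Z_n$ increases and C1 means $Z_n\ge0$. Put $w_0=\lfloor\frac\gamma8\sqrt{rpd/\Lambda}\rfloor$, so that $w_0\le\gamma pd/8$.

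**Lemma 10.** *There is a deterministic integer $s_0\ge1$, with $s_0/w_0=O((pd)^{-1/6})$, such that the following holds outside $O(d^5)$ negligible events. The first $n$ at which C2 holds and $Z_n\ge s_0$ is less than $d^2$, and the first $n$ columns contain a locked set.*

*Proof.* Put $B=C_0\Lambda\log d$ and $m=\lfloor r/B\rfloor$. In the first two cases we take $s_0=1$, which is allowed because $w_0\ge c(pd)^{1/4}$.

**Case 1: $r<B$.** Here $pd\gg r\Lambda^2$. Outside a negligible event, C2 holds by some $n_1=O(\Lambda^2/p)$.

When $np\ge1/2$, the second and fourth moments of the binomial give
$$\mathsf P(D_v<np)\ge c,\qquad\mathsf E(D_v-np)_+\ge c\sqrt{np}.$$
When $np<1/2$, we have $\mathsf P(D_v=0)\ge1/2$. So for $np\le r$, C2 has probability at most $e^{-cd}$, which is negligible.

For $r/p<n\le n_1$ we use $r+1$ spanning groups, as in [4]. Take $u=r$, let $\alpha_v$ contain all observed positions, and set $A_v=0$ if $D_v<r$. Form $r+1$ disjoint groups of $\lfloor d/(r+1)\rfloor$ rows. Add the spaces $A_v$ of a group one at a time. By Lemma 6, the expected codimension of their sum in $E$ is at most
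$$q\big(1-c\sqrt{np}/q\big)^{\lfloor d/(r+1)\rfloor}\le n\exp\big(-c\,pd/(r\Lambda)\big).$$
So all groups span $E$, outside a negligible event.

Let $U_v$ be the $j$th unit vector on group $j\le r$, and zero elsewhere. Then $\Phi_U$ is onto, and its kernel contains the spaces $A_v$ of the last group. If C2 holds, Lemma 4 shows that the columns are locked.

For the remaining cases, call $(J,u)$ *admissible* if $u\ge C_0$ and there are $m_v\ge0$ satisfying (3) and (5) such that row $v$ has at least $u+m_v$ observed entries in $J$. For fixed $(J,u)$, condition on the row counts, choose such $m_v$, and thin each row uniformly. Lemma 9 gives
$$\mathsf P\big((J,u)\text{ is admissible but not good}\big)\le e^{-c_0r}.\tag{8}$$
This is negligible when $r\ge B$.

**Case 2: $r\ge B$ and $pd\ge C_1r\Lambda^2$.** Outside negligible events, C2 and $Z_n\ge1$ both hold by $n=\lceil2r/p\rceil$. For each $n$ up to that value, put $x=np-r$. We may also assume the following.

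- C2 holds only if $x\ge c\sqrt{r\log d}$. For smaller $x$, Stirling's formula gives $\mathsf P(D_v<r)\ge d^{-1/4}$, so C2 has probability at most $\exp(-d^{3/4})$.
- Every $D_v$ is at most $np+O(\sqrt{r\Lambda})$.
- At least $d/4$ rows have $D_v\ge\lfloor np\rfloor$.

Let $n$ be as in the lemma. We claim that
$$\sum_v\min(D_v-r,m)>r(n-r).$$
If every $D_v\le r+m$, this is just $Z_n\ge1$. Otherwise
$$m\le x+O(\sqrt{r\Lambda})=O\big(x\sqrt{\Lambda/\log d}\big),$$
so both $x$ and $m$ are at least $cr/\Lambda^2$. Since $x\ge2$, the sum is at least $cdr/\Lambda^2$. On the other hand, $rn\le3dr/(C_1\Lambda^2)$. This proves the claim for large $C_1$.

By (7), $Z_n>0$ implies $n\ge rd/(pd+\Delta)\ge r/(1-\gamma/2)$. So (5) holds with $u=r$ whenever $m_v\le m$. The first $n$ columns therefore form an admissible pair with $u=r$. Apply (8) for each possible $n$, and then Lemma 4.

**Case 3: $r\ge B$ and $pd<C_1r\Lambda^2$.** Now (1) gives $pd\ge C\Lambda^9$ and $r\gg\Lambda^7$. We divide the columns into admissible pieces. Put
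$$\lambda=\frac{p(d-r)}{pd-r},\qquad b=\lceil4B(\lambda-1)\rceil,\qquad s_0=\lceil2b\Delta\rceil.$$
Here $\lambda-1=r(1-p)/(pd-r)$ has order $r/(pd)$ and is at most $1/\gamma$. So $b=O(\Lambda^2r/(pd))$, and
$$s_0/w_0=O\big(\Lambda^3/\sqrt{pd}\big)=O\big((pd)^{-1/6}\big).$$
Write $r=u_1+\dots+u_b$ with parts as equal as possible. Then
$$u_j\ge c\,pd/\Lambda^2,\qquad cr/\Lambda^2\le(\lambda-1)u_j\le m/2.\tag{9}$$
Let $n$ be the first index with $Z_n\ge s_0$. By (7), $r<n=O(d)$ and $Z_n\le3pd$.

Reserve the first $2(b-1)L$ columns as $b-1$ batches of $L$ pairs, where $L$ is a large constant times $\sqrt{pd}$. The two sizes in a pair differ by at least $c\sqrt{pd}$ with probability at least $c$. So, outside negligible events, the differences in each batch sum to at least $2pd$. Note that $bL\ll r$ and $Lpd\ll u_j(d-r)$.

For $j<b$, put
$$a_j=(u_1+\dots+u_j)(d-r)+(2j-1)\Delta.$$
We build $J_j$ so that the total excess of $J_1\cup\dots\cup J_j$ lies in $[a_j,a_j+\Delta]$.

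1. Start with the unused members of batch $j-1$, if $j>1$, and the smaller member of each pair in batch $j$. The total is still below $a_j$.
2. Append successive unreserved columns as long as the total stays at most $a_j$. They do not run out, since otherwise the total would be at least $r(d-r)-4(b-j)Lpd>a_j$.
3. The shortfall is now less than $2pd$. Exchange members of batch $j$ for their partners until the total reaches $a_j$. Each exchange adds at most $\Delta$.

Let $J_b$ contain the rest of the first $n$ columns. For every $j\le b$,
$$0<\sum_{i\in J_j}(|\omega_i|-r)-u_j(d-r)\le3pd.\tag{10}$$
By (7) and (10), $p|J_j|=\lambda u_j+O(\sqrt{r\Lambda})$.

Each $J_j$ is an interval together with at most $2L=O(\Lambda\sqrt r)$ reserved columns. Apply Chernoff's bound to every row and every interval in $\{1,\dots,d^2\}$. Outside $O(d^5)$ negligible events, each row has $\lambda u_j+O(\Lambda\sqrt r)$ observed entries in $J_j$.

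Since $\Lambda\sqrt r\ll r/\Lambda^2$, (9) shows that these row counts lie between $u_j$ and $\min\{u_j+m,\ u_j/\beta,\ (1-\beta)|J_j|\}$. By (10), their sum exceeds $du_j+r(|J_j|-u_j)$. So each $(J_j,u_j)$ is admissible, and C2 holds.

These pairs belong to a fixed family of size at most $2d^4\,2^{2bL}\le e^{c_0r/2}$. By (8), they are all good outside a negligible event. Lemma 4 completes the proof. ∎

*Proof (Theorem 1).* Part (a) follows from Lemmas 1 and 2. Indeed, replacing $S_k$ in the true explanation by another fitting subspace of the same dimension leaves the complexity unchanged. Lemma 2 also excludes unique determination before $\tau$.

The events discarded for all $k\in\mathcal K$ have total probability at most $\epsilon/2$. By (7), one further column raises $Z_n$ by at least $\gamma pd/4\ge w_0+s_0$. So Lemmas 10 and 3 give (c).

For (b), let $\nu_k$ be the first $n$ with $Z_n\ge s_0$ in cluster $k$. We first show that, for $1\le n<d^2$,
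$$\mathsf P(0\le Z_n<s_0)\le O\big((pd)^{-1/6}\big)\,\mathsf P(\nu_k=n+1)+O(e^{-10\Lambda}).\tag{11}$$
We have $Z_n=\mathrm{Bin}(nd,p)-y$, where $y=nr+r(d-r)\ge\gamma rd$. Also $s_0\le w_0=O(\sqrt{y/\Lambda})$.

If $|y-ndp|$ exceeds a large constant times $\sqrt{y\Lambda}$, the left side of (11) is negligible. Otherwise, consecutive binomial probabilities on $[y-w_0,y+w_0]$ have ratio $1+O(\sqrt{\Lambda/y})$. They then all lie within a constant factor of each other, and
$$\mathsf P(0\le Z_n<s_0)=O(s_0/w_0)\,\mathsf P(-w_0\le Z_n<0).$$
Under (7), the last event implies $\nu_k=n+1$. This proves (11).

Let $t_k(n)$ be the position, in the whole sequence, of the $n$th column of cluster $k$. The times $T_k=t_k(\nu_k)$ are independent and distinct. Put $T=\max_{k\in\mathcal K}T_k$. Outside the discarded events, every cluster in $\mathcal K$ contains a locked set from time $\max(\tau,T)$ on.

If in addition $T=T_k>\tau$, then cluster $k$ met C1 before its $\nu_k$th column. So $0\le Z_n<s_0$ for $n=\nu_k-1$. By independence and (11), this has probability at most
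$$\sum_{k\in\mathcal K}\sum_{n<d^2}\mathsf P\big(0\le Z_n<s_0\text{ in cluster }k\big)\,\mathsf P\big(T_j<t_k(n+1)\text{ for all }j\in\mathcal K\setminus\{k\}\big)$$
$$\le O\big((pd)^{-1/6}\big)\sum_{k\in\mathcal K}\mathsf P(T_k=T)+\frac\epsilon2.$$
The last sum equals 1. Lemma 3 now gives (b) and the statements on unique determination. ∎

*Proof (Corollary 1).* Put $n_*=r(d-r)/(pd-r)$, so that $r/p\le n_*=O(r/p)$. By (7), each cluster meets C1 after $(1+O(\sqrt{\Lambda/(pd)}))n_*+O(1)$ of its columns. By Chernoff's bound, it meets C2 within $(r+O(\sqrt{r\Lambda}+\Lambda))/p$ columns. Apply parts (a) and (c) of Theorem 1, and Chernoff's bound for the cluster sizes. ∎

## 4. Conclusion

Under (1), a generic subspace is identified, with high probability, at the very column where the two necessary counts are first met. Knowing the labels, the dimensions or the number of subspaces would not save a single sample.

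The theorem does not cover sampling rates below (1), which include columns with only $r+1$ entries. Some upper bound on $p$ is unavoidable: at $p=1$, with $K,r\ge2$, having $r$ columns per cluster meets both counts, yet the columns can be regrouped. We leave open the exact threshold at lower rates, and whether an efficient algorithm succeeds at time $\tau$.

## 5. References

[1] B. Eriksson, L. Balzano, R. Nowak, "High-rank matrix completion and subspace clustering with missing data," AISTATS, 2012.

[2] D. Pimentel, R. Nowak, L. Balzano, "On the sample complexity of subspace clustering with missing data," IEEE Statistical Signal Processing Workshop, 2014.

[3] D. Pimentel-Alarcón, R. Nowak, "The information-theoretic requirements of subspace clustering with missing data," ICML, 2016.

[4] D. Pimentel-Alarcón, N. Boston, R. Nowak, "A characterization of deterministic sampling patterns for low-rank matrix completion," arXiv:1503.02596.

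[5] E. Hariri, "Optimal matrix completion," arXiv:2611.40571.

[6] A. Lew, E. Nevo, Y. Peled, O. Raz, "Sharp threshold for rigidity of random graphs," *Bull. London Math. Soc.*, 2023.

[7] R. Connelly, "Generic global rigidity," *Discrete Comput. Geom.*, 2005.

[8] S. Gortler, A. Healy, D. Thurston, "Characterizing generic global rigidity," *Amer. J. Math.*, 2010.

[9] A. Singer, M. Cucuringu, "Uniqueness of low-rank matrix completion by rigidity theory," arXiv:0902.3846.

[10] F. Király, L. Theran, R. Tomioka, "The algebraic combinatorial approach for low-rank matrix completion," arXiv:1211.4116.

[11] S. Gortler, L. Theran, D. Thurston, "Generic unlabeled global rigidity," arXiv:1806.08688.

[12] D. Garamvölgyi, S. Gortler, T. Jordán, "Globally rigid graphs are fully reconstructible," *Forum Math. Sigma*, 2022.

[13] M. Krivelevich, A. Lew, P. Michaeli, "Rigid partitions: from high connectivity to random graphs," 2023.

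[14] J. Edmonds, "Lehman's switching game and a theorem of Tutte and Nash-Williams," *J. Res. Nat. Bur. Standards B*, 1965.

[15] W. Hoeffding, "Probability inequalities for sums of bounded random variables," *J. Amer. Statist. Assoc.*, 1963.

[16] J. Heintz, "Definability and fast quantifier elimination in algebraically closed fields," *Theoret. Comput. Sci.*, 1983.

[17] S. Ben-David, D. Pál, S. Shalev-Shwartz, "Agnostic online learning," COLT, 2009.

[18] D. Karger, "Random sampling and greedy sparsification for matroid optimization problems," *Math. Programming*, 1998.
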